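# Maximum Flow by Tree-Balancing: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *tree-balancing step* adjusts a pseudoflow on the edges of one forest so as to equalize the vertex excesses as far as the capacities allow. We determine, to within logarithmic factors, the worst-case number of such steps needed to compute a maximum flow. For simple graphs with $O(n)$ vertices, $O(m)$ edges and degeneracy $O(\alpha)$, where $n\le m\le\alpha n$, it is $\Lambda=\min\{n,(nm)^{2/5},(\alpha nm)^{1/3}\}$. For planar and bounded-degree graphs this is $\Theta(n^{2/3})$. We give a deterministic algorithm that chooses each forest in $O(m\log^4 n)$ time and, for integer capacities of at most $U$, stops after $O(\Lambda\log^3 n\log(nU))$ steps. It yields a maximum flow in $\tilde O(m\min\{n,m^{2/3}\})$ time, compared with $\tilde O(n^2m)$ for arc-balancing and $\tilde O(nm)$ for its accelerated relatives. We also construct networks on which $\Omega(\Lambda)$ steps are needed however the forests are chosen. Our algorithm is slower than the fastest general maximum flow algorithms, and no better choice of forests can change this: on some planar networks of maximum degree three, the forests must contain $\Omega(n^{5/3})$ edges in all.

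## 1 Introduction

In this paper we ask how fast a maximum flow can be computed by *balancing*. The method saturates the arcs at the source and sink, and then keeps moving flow from vertices of larger excess to vertices of smaller excess. Tarjan, Ward, Zhang, Zhou and Mao [18] showed that balancing single arcs in round-robin order takes $O(n^2\log(nU))$ passes, and that $\Omega(n^2\log U)$ passes can be necessary. As a remedy they proposed balancing a whole tree at once, which takes nearly linear time. They left open whether this gives a faster algorithm.

We show that it does, and we determine by how much. For a simple graph with $n$ vertices, $m$ edges and degeneracy $\alpha$, let

$$\Lambda=\min\{\,n,\ (nm)^{2/5},\ (\alpha nm)^{1/3}\,\}.\tag{1}$$

From any pseudoflow, with arbitrary real capacities, some tree-balancing step removes an $\Omega(1/(\Lambda\log^3 n))$ fraction of the remaining error. Our algorithm finds such steps by greedy computations in nearly linear time. With integer capacities it computes a maximum flow in $\tilde O(m\min\{n,m^{2/3}\})$ time. This removes the factor of $n$ that separated balancing from the classical $\tilde O(nm)$ algorithms, and improves on those algorithms for sparse graphs.

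The bound $\Lambda$ is best possible in all three parameters, even for an algorithm that knows the optimal flow. Two further lower bounds show that forests fixed in advance can need $\Omega(n^2)$ steps, and that balancing subgraphs from any proper minor-closed family can need $\Omega(n^{2/5})$ steps.

The exponents come from a trade-off. When flow must cross many small arcs side by side, a forest can carry only a little of it all the way across. It can instead leave flow at the ends of these arcs for a later step to collect, but this dissipates energy. In the upper bound we cut an optimal flow into pieces at its small arcs, and choose the cutting points so that the dissipation is small.

Section 2 reviews earlier work. Section 3 analyzes the difference between a pseudoflow and a balanced one. Section 4 describes how we choose a forest, and Section 5 proves the upper bounds. Section 6 proves the lower bounds, and Section 7 closes with remarks. We first fix terminology.

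A *network* is a connected simple graph with $n\ge2$ vertices and $m$ edges. Each edge consists of two opposite *arcs*, with capacities $c\in[0,\infty]$. Each vertex has a real *supply* $b(v)$. A maximum flow problem with finite capacities takes this form once the arcs at the source $s$ and sink $t$ are saturated and removed, so that $b(v)=c(s,v)-c(v,t)$. If this disconnects the graph, we treat the components separately.

The *degeneracy* $\alpha$ is the least integer such that every subgraph has a vertex of degree at most $\alpha$. It can be computed in linear time. Any $k$ vertices span at most $\alpha k$ edges, and the edges can be split into $\alpha$ forests. Since $\alpha<n$ and $\alpha^2\le2m$, we have $\alpha\le2\Lambda$.

A *pseudoflow* $f$ satisfies $f(v,w)=-f(w,v)\le c(v,w)$ on every arc. It has *residual capacities* $r=c-f$ and *excesses* $e(v)=b(v)+\sum_u f(u,v)$. The *drop* of an arc or walk from $u$ to $v$ is $e(u)-e(v)$. The *energy* of $f$ is $\Phi(f)=\frac12\|e\|^2$, where $\|\cdot\|$ is the Euclidean norm. A pseudoflow minimizes the energy exactly when it is *balanced*, meaning that no arc has both positive residual capacity and positive drop. All balanced pseudoflows have the same excess vector $e^*$. The *gap* of $f$ is $\Gamma(f)=\Phi(f)-\frac12\|e^*\|^2$.

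A *tree-balancing step* on a forest replaces $f$ by the pseudoflow of least energy that agrees with $f$ outside the forest. Arithmetic on reals, including roots and floors, has unit cost. Logarithms are to base two, and $\tilde O$ hides factors polynomial in $\log(nU)$.

## 2 Related Work

**Balancing.** Local balancing for flow problems goes back to Awerbuch and Leighton [1]. The exact algorithm and the question that we study are from [18]. The vector $e^*$ is a lexicographically optimal base in the sense of Fujishige [8]. It is also the solution of total variation denoising with data $b$ [4]. A tree-balancing step is thus total variation denoising on a forest, which takes $O(n\log n)$ time [13].

**Decomposition Methods.** Splitting a graph into paths or forests is a standard approach to these problems [2, 13]. The best global bounds we know for it are those of Ene, Nguyen and Végh [7], building on [15, 6]. With $k$ fixed blocks, random block descent converges linearly at a cost of $O(n^2k)$ block computations per constant factor in the error. An accelerated method needs $O(nk)$. With single edges as blocks the accelerated method takes $\tilde O(nm)$ time, and with forests as blocks it solves $\tilde O(\alpha n)$ forest problems. Our bound satisfies $\Lambda\le(\alpha n)^{2/3}$, without acceleration.

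Ye, Möllenhoff, Wu and Cremers [20] choose forests adaptively, as preconditioners. They prove a rate that holds after the saturated edges have been identified, and note that it gives no global bound. Sontag and Jaakkola [17] use tree blocks for a different, piecewise linear objective.

**Maximum Flows.** Several general algorithms are faster than ours, among them those of Goldberg and Rao [10], Chen et al. [5], and Wice [19]. The last runs in nearly linear expected time. None of them works by balancing excesses. We borrow the division of arcs by residual capacity from [10]. Counting the arcs of an acyclic flow by their length in a topological order is an idea used by Karger and Levine [12] and by Bernstein et al. [3]. Comparing the current solution with an optimum through a path decomposition is the method of [7].

## 3 Pseudoflows and Their Corrections

Suppose that changing $f$ to $f'$ changes the excesses from $e$ to $e'=e+\Delta$. Then

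$$\Phi(f)-\Phi(f')=-\langle e,\Delta\rangle-\tfrac12\|\Delta\|^2=-\langle e',\Delta\rangle+\tfrac12\|\Delta\|^2.\tag{2}$$

If $f'$ minimizes the energy over a convex set containing $f$, then $\langle e',\Delta\rangle\le0$, and so

$$\Phi(f)-\Phi(f')\ge\tfrac12\|\Delta\|^2.\tag{3}$$

Fix a pseudoflow $f$ and a number $\gamma>0$ with $\Gamma(f)\le\gamma$. Let $d=e-e^*$, and define

$$F=\sqrt{n\gamma},\qquad \kappa=F/\Lambda,\qquad \tau=\sqrt\gamma/(16n^2).$$

Note that $\tau\le\kappa$. Call an arc *heavy* if $r\ge\kappa$, *light* if $\tau\le r<\kappa$, and *tiny* if $0<r<\tau$.

**Lemma 1.** *We have $\|d\|^2\le2\gamma$. There is an acyclic flow $g$ with $0\le g\le r$ that is a sum of weighted paths with these properties. The total weight is at most $F$. The paths that start or end at $v$ have total weight $|d(v)|$. The sum over all paths of weight times drop is at least $\Gamma(f)$.*

*Proof.* The bound on $d$ follows from (3). Let $f^*$ be balanced. Take the positive part of $f^*-f$ and cancel its cycles to obtain $g$. Its net outflow at $v$ is $d(v)$, so it decomposes into paths from vertices with $d>0$ to vertices with $d<0$. Their total weight is $\frac12\|d\|_1\le\frac12\sqrt{2n\gamma}\le F$. The sum of weight times drop is $\langle e,d\rangle$, which is at least $\Gamma(f)$ by (2). ∎

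We call $g$ the *correction*. It is used only in the analysis. The next lemma tells us where to cut its paths, and is the source of the three terms in (1).

**Lemma 2.** *Each light arc used by $g$ can be assigned to one of its ends, called its* owner, *so that no vertex owns more than $4\alpha$ arcs and $\|\ell\|^2\le16\Lambda\gamma$. Here $\ell(v)$ is the total of $g$ over the arcs owned by $v$.*

*Proof.* List any $k$ vertices in a topological order of $g$, and consider the light arcs of $g$ between them. Since the graph is simple, at most $k\sqrt\Lambda$ of these arcs join vertices at most $\sqrt\Lambda$ places apart. They carry at most $k\sqrt\Lambda\,\kappa=kF/\sqrt\Lambda$ in total. Each other arc passes over more than $\sqrt\Lambda$ of the $k-1$ spaces in the list. Each path passes over each space at most once, so these arcs also carry at most $kF/\sqrt\Lambda$ in total.

On average, then, one of the $k$ vertices meets at most $2\alpha$ of the arcs, and these carry at most $4F/\sqrt\Lambda$. Some vertex is within twice both bounds. Starting from the whole vertex set, we repeatedly let such a vertex own its remaining light arcs, and delete it. This gives

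$$\max_v\ell(v)\le\min\{4\alpha\kappa,\ 8F/\sqrt\Lambda\},\qquad \sum_v\ell(v)\le\min\{m\kappa,\ 2nF/\sqrt\Lambda\}.$$

Multiplying,

$$\|\ell\|^2\le n\gamma\,\min\{4\alpha m/\Lambda^2,\ 8m/\Lambda^{3/2},\ 16n/\Lambda\}.$$

Whichever term attains the minimum in (1), the right side is at most $16\Lambda\gamma$. ∎

## 4 Choosing a Forest

Our search produces a number of *candidates*. A candidate is a feasible change to $f$ that is supported on a forest. The basic subroutine finds a maximal flow, which need not be maximum, in a graph without capacities.

**Lemma 3.** *Consider a directed graph with uncapacitated arcs and disjoint sets of sources and sinks. Each source has a limit on its net outflow, and each sink a limit on its net inflow. Call a source or sink* exhausted *if it reaches its limit. In time $O(\log n)$ per vertex and arc, one can find a flow from the sources to the sinks such that the arcs with positive flow form a forest, and no path leads from an unexhausted source to an unexhausted sink.*

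*Proof.* Contract the strong components. Attach a new source and a new sink by arcs whose capacities are the limits, and compute a blocking flow in this acyclic network [16]. This establishes the condition on paths. Expand each component, routing its flow along an in-tree and an out-tree with a common root.

Now insert the arcs with positive flow one by one into a forest. When an arc closes an undirected cycle, send flow around the cycle, against that arc, until the flow on some arc falls to zero. Delete an arc with zero flow. This changes no net outflow, and takes $O(\log n)$ amortized time per arc with dynamic trees [16, 9]. ∎

A vertex that sends only $q$ units of flow can treat any outgoing arc of residual capacity $q$ as uncapacitated, provided that no other flow passes through the vertex. We exploit this as follows. The *sizes* are the numbers $\tau2^i$ for $0\le i\le J$, where $J=O(\log n)$ is the least integer with $\tau2^J\ge\gamma/\tau$. A *token* is a pair $(v,q)$ of a vertex and a size.

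A *route* from token $(u,q)$ to token $(v,q')$ is a nonempty walk from $u$ to $v$ whose arcs are heavy, with two permitted exceptions. The first arc may instead have $r\ge q$, and the last arc may instead have $r\ge q'$. A route has *type* 0 if it needs neither exception, type 1 if it needs at most the first, and type 2 if it needs at most the second. Every route has type 3.

Tokens are either *live* or not. For a vertex $x$, let $\mathrm{top}(x)$ be the largest $e(u)$ over live tokens $(u,q)$ for which $u=x$ or there is a route of type 1 from $(u,q)$ to a token of $x$, live or not. If there is no such token, $\mathrm{top}(x)=-\infty$.

**Forest Search:** Call a tiny arc *steep* if its drop is at least $4n\tau$. Give each steep arc the weight $r$ times its drop, and find a forest of steep arcs of maximum weight. The first candidate saturates the arcs of this forest.

Make all tokens live. For each size $\delta$ in decreasing order, which we call the current *scale*, do the following.

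1. Discard all tokens of size greater than $\delta$, and compute $\mathrm{top}$. Let $\eta=\delta/2$. For each integer $j$, let
$$V_j=\{x:(j-1)\eta<\mathrm{top}(x)<(j+8)\eta\}.$$
Call $v$ *low for $j$* if $(j-1)\eta<e(v)\le j\eta$, and *high for $j$* if $(j+1)\eta<e(v)<(j+4)\eta$.

2. For each ordered pair $(q,q')$ of sizes at most $\delta$, and for each of the types $0,1,2,3$ in turn, perform a *round*. A round consists of the following trial for each nonempty $V_j$.

> **Trial:** The sources are the high vertices $u\in V_j$ with $(u,q)$ live, each with limit $q$. The sinks are the low vertices $v\in V_j$ with $(v,q')$ live, each with limit $q'$. Only arcs inside $V_j$ are used. Start with the heavy arcs. For types 1 and 3, add the arcs with $r\ge q$ that leave a source. For types 2 and 3, add the arcs with $r\ge q'$ that enter a sink. Then, for types 1 and 3, delete all arcs entering a source, and for types 2 and 3, delete all arcs leaving a sink. Apply Lemma 3, and let $\varphi_j$ be the value of the flow. *Kill* the token $(u,q)$ of each exhausted source and the token $(v,q')$ of each exhausted sink.

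3. After each round, scale the flow of each trial down to the value $\frac14\min\{\varphi_j,\kappa\}$. For each residue modulo 9, the sum of the scaled flows with $j$ in that residue class is a candidate.

Return the candidate that decreases the energy most. We denote this decrease by $I$.

**Lemma 4.** *The search takes $O(m\log^4n)$ time, and every candidate is feasible and supported on a forest. The total weight of the steep arcs is at most $2\alpha I$. In every round at scale $\delta$,*

$$\delta\sum_j\min\{\varphi_j,\kappa\}\le144\,I.\tag{4}$$

*Proof.* To compute $\mathrm{top}$, examine the first arcs available to the smallest live token of each vertex. Then search along heavy arcs in decreasing order of excess. Each vertex lies in at most nine sets $V_j$, so a round takes $O(m\log n)$ time. There are $O(J^3)$ rounds.

The first candidate changes each excess by at most $n\tau$. Hence $\frac12\|\Delta\|^2$ is at most $n\tau$ times the sum of $r$ over its arcs, which is at most a quarter of its weight. By (2), it decreases the energy by at least half its weight. Its weight is at least a $1/\alpha$ fraction of the total.

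The sets $V_j$ in one residue class are disjoint, so each other candidate is supported on a forest. A scaled trial flow is acyclic and has value at most $\kappa$, so it fits on the heavy arcs. An added arc leaving a source carries at most $q$, because nothing enters that source. Similarly, an added arc entering a sink carries at most $q'$.

Consider a scaled trial flow of value $\psi$. Every source has excess more than $\delta/2$ above every sink, and no excess changes by more than $\delta/4$. By (2), the energy decreases by at least $\psi\delta/2-\psi\delta/4=\delta\min\{\varphi_j,\kappa\}/16$. These decreases add within a residue class. Summing over the nine classes gives (4). ∎

The search kills enough tokens to block every route with a large drop.

**Lemma 5.** *No route has drop at least $2\tau2^J$. After scale $\delta$ has been processed, every route between live tokens has drop less than $\delta$.*

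*Proof.* A route with positive drop contains a path with the same ends on which $r\ge\tau$. If the drop were at least $2\tau2^J\ge2\gamma/\tau$, then sending $\tau$ along this path would decrease the energy by at least $2\gamma-\tau^2>\gamma$. This is impossible.

By induction, then, every route between live tokens has drop less than $2\delta=4\eta$ at the start of scale $\delta$. Consider such a route from $(u,q)$ to $(v,q')$, with $u$ high and $v$ low for $j$. We claim that it stays inside $V_j$.

If $x$ has a live token, then $e(x)\le\mathrm{top}(x)<e(x)+4\eta$, since the walk defining $\mathrm{top}(x)$ is empty or is a route to that token. Thus $u,v\in V_j$. If $x$ is an interior vertex of the route, then the part before $x$ shows that $\mathrm{top}(x)\ge e(u)$. The walk defining $\mathrm{top}(x)$, followed by the part after $x$, is a route to $(v,q')$. So $\mathrm{top}(x)<e(v)+4\eta$, and $x\in V_j$.

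Now fix $j,q,q'$. We show for $i=0,1,2,3$ in turn that, after the trial of type $i$, no route of type $i$ leads from a live $(u,q)$ with $u$ high to a live $(v,q')$ with $v$ low. Such a route stays inside $V_j$, and joins an unexhausted source to an unexhausted sink. By Lemma 3 it must use a deleted arc. For type 0 there are none.

Suppose that it uses an arc deleted for entering a source $x$. The part after $x$ is a route from $(x,q)$ to $(v,q')$, of type 0 if $i=1$ and of type 2 if $i=3$. Suppose instead that it uses an arc deleted for leaving a sink $x$. The part before $x$ is a route from $(u,q)$ to $(x,q')$, of type 0 if $i=2$ and of type 1 if $i=3$. In each case both tokens were live after the earlier trial of that type, a contradiction.

Finally, a route from $u$ to $v$ with drop in $[\delta,2\delta)$ has $u$ high and $v$ low for $j=\lceil e(v)/\eta\rceil$. So no such route joins tokens that are live at the end of the scale. ∎

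## 5 Maximum Flows via Tree-Balancing

We now show that the search makes progress. We cut the paths of the correction into routes, and charge each route to a killed token.

**Lemma 6.** *There is an absolute constant $C$ such that, if $\gamma/2\le\Gamma(f)\le\gamma$, then $I\ge\gamma/(C\Lambda\log^3n)$.*

*Proof.* Cut each path of Lemma 1 at both ends of each of its tiny arcs, and at the owner of each of its light arcs. Call the pieces *segments*. A segment inherits the weight of its path. A tiny arc forms a segment by itself. A light arc is the first or last arc of its segment, and its owner is an end of that segment.

Let $w(v)$ be the total weight of the segments that have $v$ as an end. Then $w(v)\le|d(v)|+2\ell(v)+2n\tau$, so Lemmas 1 and 2 give

$$\|w\|=O(\sqrt{\Lambda\gamma}).\tag{5}$$

Call a trial *full* if $\varphi_j\ge\kappa$. To a full trial assign the interval $((j-5)\eta,(j+8)\eta)$, and let $Z$ be the union of all these intervals. By (4), each round contributes total length $O(I/\kappa)$. Hence $Z$ has length $|Z|=O(J^3I/\kappa)$.

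The *range* of a segment with positive drop is the interval between the excesses of its ends. For a path with positive drop, the ranges of its segments cover the interval between the excesses of its own ends. Call a segment *charged* if it has positive drop and its range is not contained in $Z$. The drop of a path is then at most $|Z|$ plus the drops of its charged segments. By Lemma 1,

$$\gamma/2\le F|Z|+\sum_{\text{charged segments}}\text{weight}\times\text{drop}.\tag{6}$$

The first term is $O(J^3\Lambda I)$. We split the sum into parts.

Steep arcs contribute at most $2\alpha I$, by Lemma 4. The other tiny arcs contribute at most $m\tau\cdot4n\tau\le\gamma/128$. All segments together have weight at most $nF$, so those with drop less than $\tau$ contribute at most $nF\tau\le\gamma/16$.

Each remaining segment has no tiny arc, so it is a route between tokens of size $\tau$. By Lemma 5, its drop lies in $[\delta,2\delta)$ for some size $\delta$. We give it a token at each end $v$ as follows. If its arc at that end is light, is owned by $v$, and has $r<\delta$, we use the *small* token $(v,q)$, where $q$ is the size with $q\le r<2q$. Otherwise we use the *large* token $(v,\delta)$.

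The segment is a route between these two tokens, since each of its light arcs has residual capacity at least the size of the token at its owner. Both tokens have size at most $\delta$, so neither is discarded before scale $\delta$ ends. By Lemma 5, one of them was killed at a scale $\delta'\ge\delta$. The trial that killed it was not full. Otherwise the range of the segment, which has length less than $2\delta'$, would lie in the interval assigned to that trial.

Let $X(q,\delta)$ be the set of vertices whose token of size $q$ was killed, at a scale of at least $\delta$, by a trial that was not full. A trial of value $\varphi$ exhausts at most $\varphi/q$ sources of limit $q$, and likewise for sinks. At each scale, $O(J)$ rounds involve the size $q$. Summing (4) over these rounds and over the scales $\delta'\ge\delta$ gives

$$|X(q,\delta)|=O\!\left(\frac{JI}{q\delta}\right).\tag{7}$$

A segment with the small token $(v,q)$ uses one of the at most $4\alpha$ arcs owned by $v$, and $g<2q$ on that arc. Such segments have total weight at most $8\alpha q$. For fixed $q$ and $\delta$, the segments whose small token was killed therefore contribute at most

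$$|X(q,\delta)|\cdot8\alpha q\cdot2\delta=O(J\alpha I).$$

Over all $q$ and $\delta$ this is $O(J^3\alpha I)$.

For fixed $\delta$, by the Cauchy–Schwarz inequality, (5) and (7), the segments whose large token was killed contribute at most

$$2\delta\sum_{v\in X(\delta,\delta)}w(v)\le2\delta\sqrt{|X(\delta,\delta)|}\;\|w\|=O\big(\sqrt{J\Lambda I\gamma}\big).$$

Over all $\delta$ this is $O(\sqrt{J^3\Lambda I\gamma})$. Since $\alpha\le2\Lambda$, inequality (6) becomes

$$\gamma/2\le\gamma/8+O(J^3\Lambda I)+O\big(\sqrt{J^3\Lambda I\gamma}\big).$$

Thus $J^3\Lambda I=\Omega(\gamma)$. ∎

The algorithm does not know the gap, so it maintains an upper bound on it.

**Tree-Balancing Algorithm:** Start with any pseudoflow $f$ and any $\gamma\ge\Gamma(f)$, such as $\gamma=\Phi(f)$. Repeat the following while $\gamma>\varepsilon$:

> **Step:** Run the forest search. If $I\ge\gamma/(C\Lambda\log^3n)$, balance the forest that supports the best candidate. Otherwise halve $\gamma$.

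Balancing the forest decreases the energy by at least $I$. The analysis uses nothing more, so one may also simply apply the candidate.

**Theorem 1.** *On any network with real capacities, from any pseudoflow with gap at most $\gamma_0$, and for any $0<\varepsilon\le\gamma_0/2$, the algorithm reaches gap at most $\varepsilon$ after $O(\Lambda\log^3n\log(\gamma_0/\varepsilon))$ steps. Each step takes $O(m\log^4n)$ time.*

*Proof.* By Lemma 6, $\gamma$ is halved only when $\Gamma(f)<\gamma/2$. So $\Gamma(f)\le\gamma$ throughout. While $\gamma$ is fixed, each balancing step reduces the gap by at least $\gamma/(C\Lambda\log^3n)$, so there are at most $C\Lambda\log^3n$ such steps. Lemma 4 bounds the time. ∎

With integer data, a small gap gives an exact answer.

**Theorem 2.** *For a maximum flow problem with integer capacities of at most $U$, the algorithm yields a maximum flow, a minimum cut, and the exact vector $e^*$ after $O(\Lambda\log^3n\log(nU))$ steps and $O(m\log n)$ further time. A maximum flow can thus be computed by tree-balancing in $O(m\min\{n,m^{2/3}\}\log^7n\log(nU))$ time.*

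*Proof.* Start from $f=0$, so that $\Phi\le nU^2/2$, and take $\varepsilon=1/(8n^4)$. At the end $\|e-e^*\|\le1/(2n^2)$.

Group the vertices by their value of $e^*$. In a balanced pseudoflow every arc from a higher group to a lower one is saturated. The value of a group is therefore an integer divided by its size, and distinct values differ by at least $4/n^2$. Sorting by $e$, and splitting wherever consecutive excesses differ by more than $2/n^2$, reveals the groups. Their exact values follow from the capacities.

Let $B=\sum_vc(s,v)$, and let $D(f)$ be the sum of the positive excesses of $f$. For any vertex set $S$, the cut $\{s\}\cup S$ has capacity $B-\sum_{v\in S}e(v)$ plus the residual capacity leaving $S$. This is at least $B-D(f)$. Equality holds for a balanced $f^*$ and $S=\{v:e^*(v)>0\}$. So this cut is minimum, with capacity $B-D(f^*)$.

Our pseudoflow has $D(f)\le D(f^*)+\|e-e^*\|_1<D(f^*)+1$. Restore the saturated arcs at $s$ and $t$, and cancel all flow on paths that end at an excess or start at a deficit. This leaves a flow of value at least $B-D(f)$. Round it to an integral flow of no smaller value, which must be maximum. Both operations take $O(m\log n)$ time with dynamic trees [16, 11].

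We always have $\Lambda\le n$. Subdividing every edge gives an equivalent maximum flow problem with $O(m)$ vertices and edges and with $\alpha\le2$, for which $\Lambda=O(m^{2/3})$. The time bound follows by using the better of the two networks. ∎

Adding $\lambda$ to every supply preserves balance. So $e^*$ also solves the parametric problem in which the source arc of every vertex gains capacity $\lambda\ge0$: the set $\{s\}\cup\{v:e^*(v)>-\lambda\}$ is a minimum cut for each $\lambda$.

## 6 Lower Bounds

The bound $\Lambda$ cannot be improved by a better choice of forests. All the examples in this section have $e^*=0$ and symmetric capacities, and all runs start from $f=0$. By (3), the changes $\Delta$ made by any sequence of balancing steps satisfy

$$\sum_{\text{steps}}\|\Delta\|^2\le2\Phi(0).\tag{8}$$

**Theorem 3.** *Let $n,m,\alpha$ be positive integers with $n\le m\le\alpha n$, and define $\Lambda$ by (1). There is a network with $O(n)$ vertices, $O(m)$ edges, maximum degree at most $\alpha+2$, and integer capacities and supplies of size $O(n^2)$, with the following property. Every sequence of tree-balancing steps that reduces the gap by a factor of 16, or halves the total positive excess, has at least $\Lambda/64$ steps. For $\alpha=1$ and $m=n$ the network is planar, and the forests of any such sequence contain $\Omega(n^{5/3})$ edges in all.*

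*Proof.* Let

$$a=\min\{\alpha,\lfloor\sqrt\Lambda\rfloor\},\quad p=\lceil\Lambda/a\rceil,\quad k=ap,\quad L=\lceil\Lambda p/n\rceil,\quad N=\max\{n,2pL\}.$$

Then $a\le p$ and $\Lambda\le k\le2\Lambda$. *Thin* edges have capacity $N$, and *thick* edges have capacity $kN$.

A *gadget* consists of two paths of thick edges, each with $p$ vertices, joined by an $a$-regular bipartite graph of $k$ thin edges. For $a=1$ we join corresponding vertices, which makes the gadget a ladder. Its *entrance* is the first vertex of the first path, and its *exit* is the last vertex of the second.

The network is a chain. It begins with a thick path of $N$ vertices, each of supply $k$. It continues with $L$ gadgets, whose supplies are zero. It ends with a thick path of $N$ vertices, each of supply $-k$. Consecutive parts are joined by one thick edge, from the end or exit of one to the entrance or start of the next.

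Since $p=O(\max\{\Lambda/\alpha,\sqrt\Lambda\})$, definition (1) gives

$$kL=O(\Lambda+\Lambda^2p/n)=O(m),\qquad pL=O(\Lambda+\Lambda p^2/n)=O(n+m/\alpha)=O(n).$$

So the network has the stated size. Sending $N$ units along each thin edge cancels all excesses. Thus $e^*=0$, and the initial gap is $Nk^2$.

At most $2N$ vertices precede any gadget. At the end of the sequence their total excess is at most $kN/2$. This is immediate if the positive excess has been halved, and follows from the Cauchy–Schwarz inequality if the gap has fallen by a factor of 16. So the edge entering each gadget finally carries at least $kN/2$.

Consider one step and one gadget. Say that the step *crosses* the gadget if its forest joins the entrance to the exit inside the gadget. In that case the joining path contains a thin edge, which we set aside. Let $X$ be the component of the entrance in what remains of the forest inside the gadget. Then $X$ does not contain the exit. The only edges leaving $X$ on which the flow can change are the edge entering the gadget and the edge set aside. So the flow entering the gadget changes by at most $\sum_{v\in X}|\Delta(v)|$, plus $2N$ if the step crosses the gadget.

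Let $K$ be the total number of crossings. Let $M$ be the number of pairs of a step and a gadget vertex incident to an edge of its forest. Sum over all steps and gadgets, and apply the Cauchy–Schwarz inequality and (8):

$$LkN/2\le2NK+k\sqrt{2NM}.$$

Hence $K\ge Lk/8$ or $M\ge L^2N/32$. If there are $T$ steps, then $K\le LT$ and $M\le2pLT$. So

$$T\ge\min\{k/8,\ LN/(64p)\}\ge\Lambda/64.$$

For $\alpha=1$ and $m=n$, we have $p=k\ge n^{2/3}$ and $L\ge n^{1/3}$. Let $E$ be the total number of edges in the forests. A crossing of a ladder uses at least $p$ edges, so $E\ge pK$. Also $E\ge M/2$. In either case $E=\Omega(n^{5/3})$. ∎

The same method shows that the forests must depend on the instance, and that more general sparse subgraphs still need polynomially many steps.

**Theorem 4.** *(a) For each $n$ there is a planar graph with $O(n)$ vertices and maximum degree four such that, for any sequence of forests fixed in advance, some supplies and capacities force $\Omega(n^2)$ steps before the gap falls by a factor of 50.*

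*(b) Fix $h$, and allow each step to minimize the energy over the edges of any subgraph with no $K_h$ minor. For infinitely many $n$, some $n$-vertex network of degeneracy two needs $\Omega(n^{2/5})$ steps before the gap falls by a factor of 16. The constant depends only on $h$.*

*Proof.* (a) Take $3n$ hubs in a row. Join consecutive hubs both by an edge and by a path of two edges. The first $n$ hubs have supply 1, the last $n$ have supply $-1$, and all other vertices have supply zero. Independently for each pair of consecutive hubs, choose one of the two connections at random. Give it capacity $n$, and give the other capacity zero. The chosen connections form a path $P$. The initial gap is $n$. When it has fallen by a factor of 50, at least $n$ edges in the middle of $P$ each carry at least $n/2$.

A forest meets $P$ in subpaths. Let $\sigma(v)$ be the number of edges of the subpath containing $v$. In one step, the flows on the edges of $P$ change by at most $\sum_v\sigma(v)|\Delta(v)|$ in total. A forest contains at most one of the two connections of each pair. So $\sigma(v)$ has an exponential tail, and $\sigma(v)^2$ has expectation $O(1)$. For any $T$, some choice of $P$ therefore makes the sum of $\sigma(v)^2$ over all vertices and the first $T$ steps $O(nT)$. If these steps suffice, then (8) gives $n^2/2=O(\sqrt{nT}\cdot\sqrt n)$, so $T=\Omega(n^2)$.

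(b) Let $L\ge2$, $p=L^2$, $k=p^2$ and $N=2kL$, and define thin and thick edges as before. Take $L+1$ layers of $p$ vertices. Join every two vertices in consecutive layers by two thin edges through a new *middle* vertex. Add the two end paths of Theorem 3, and join one end of each by thick edges to all vertices of the first or last layer, respectively. The network has $\Theta(L^5)$ vertices and degeneracy two. As before, at least $kN/2$ must finally flow from each of the first $L$ layers into the middle vertices that follow it.

A simple graph with no $K_h$ minor has at most $\mu$ edges per vertex, where $\mu$ depends only on $h$ [14]. In one step, then, at most $2\mu p$ middle vertices between two given layers have both their edges in the subgraph. At any other middle vertex $x$, the flow on the first edge changes by at most $|\Delta(x)|$. After $T$ steps, (8) gives

$$LkN/2\le4\mu pNLT+k\sqrt{2NkLT}.$$

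So $T\ge\min\{p/(16\mu),\ LN/(32k)\}=\Omega(L^2)$. ∎

## 7 Remarks

Tree-balancing is much faster than arc-balancing, but it cannot give a nearly linear algorithm. For polynomially bounded integer capacities, our upper and lower bounds on the number of steps differ by a factor of $O(\log^4n)$. On planar networks of bounded degree, our running time is optimal up to logarithmic factors among algorithms that balance explicitly listed forests of the given network.

The lower bounds rest on (3). They therefore apply to any move on the same subgraphs along which the energy never increases, including moves that balance arcs, stars or paths only partially. They do not cover moves that overshoot, as accelerated methods do, or methods that change the graph or the energy as they run.

Several questions remain. Our energy gives all vertices equal weight, and parametric networks with unequal slopes call for a weighted version of Lemma 6. The forest search uses reachability, so it is not local as arc-balancing is, and we have not tested it experimentally. Finally, on a dense graph our algorithm changes only $\tilde O(n^2)$ arc flows in all, and spends most of its time searching. If each forest could be found in $\tilde O(n)$ amortized time, tree-balancing would run in nearly linear time on dense graphs.

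## References

1. B. Awerbuch and F. T. Leighton. A simple local-control approximation algorithm for multicommodity flow. In *Proc. FOCS*, pages 459–468, 1993.
2. Á. Barbero and S. Sra. Modular proximal optimization for multidimensional total-variation regularization. arXiv:1411.0589, 2014.
3. A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu. Maximum flow by augmenting paths in $n^{2+o(1)}$ time. In *Proc. FOCS*, 2024.
4. A. Chambolle. Total variation minimization and a class of binary MRF models. In *Proc. EMMCVPR*, pages 136–152, 2005.
5. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.
6. A. Ene and H. L. Nguyen. Random coordinate descent methods for minimizing decomposable submodular functions. In *Proc. ICML*, 2015.
7. A. Ene, H. L. Nguyen, and L. A. Végh. Decomposable submodular function minimization: discrete and continuous. In *Proc. NIPS*, 2017. arXiv:1703.01830.
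8. S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196, 1980.
9. A. V. Goldberg, M. D. Grigoriadis, and R. E. Tarjan. Use of dynamic trees in a network simplex algorithm for the maximum flow problem. *Mathematical Programming*, 50:277–290, 1991.
10. A. V. Goldberg and S. Rao. Beyond the flow decomposition barrier. *Journal of the ACM*, 45(5):783–797, 1998.
11. D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.
12. D. R. Karger and M. S. Levine. Finding maximum flows in undirected graphs seems easier than bipartite matching. In *Proc. STOC*, pages 69–78, 1998.
13. V. Kolmogorov, T. Pock, and M. Rolínek. Total variation on a tree. *SIAM Journal on Imaging Sciences*, 9(2):605–636, 2016.
14. W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174:265–268, 1967.
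15. R. Nishihara, S. Jegelka, and M. I. Jordan. On the convergence rate of decomposable submodular function minimization. In *Proc. NIPS*, 2014.
16. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.
17. D. Sontag and T. Jaakkola. Tree block coordinate descent for MAP in graphical models. In *Proc. AISTATS*, 2009.
18. R. Tarjan, J. Ward, B. Zhang, Y. Zhou, and J. Mao. Balancing applied to maximum network flow problems. In *Proc. ESA*, pages 612–623, 2006.
19. A. Wice. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
20. Z. Ye, T. Möllenhoff, T. Wu, and D. Cremers. Optimization of graph total variation via active-set-based combinatorial reconditioning. In *Proc. AISTATS*, 2020. arXiv:2002.12236.
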